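\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Dphi}{D_\phi}
\newcommand{\interior}{\mathrm{int}}
\newcommand{\step}[2]{\medskip\noindent\underline{\smash{Step #1:}} \emph{#2}}

\title{A Tangent Plane Proof of the Basic Inequalities for \\
  First-Order Optimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paik, Zhou, Telgarsky, and Tibshirani base their analysis of early stopping on a
\emph{basic inequality}, which compares the last iterate of gradient descent or
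mirror descent with an arbitrary reference point. We give a short,
self-contained proof of this inequality at full strength. Once the objective is
linearized, the bound for a single iteration is an affine function of the
reference point: it is the tangent plane, at the new iterate, of the criterion
that this iterate minimizes. The new iterate is therefore the only reference
point that needs checking, and there the bound follows from smoothness. For
gradient descent, the affine function is a constant. The proof invokes no
three-point identity, no subgradient, and no separate lemma on the decrease of
the objective. It also covers proximal gradient descent and NoLips.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the \emph{basic inequalities} of
\citet{paik2025basic}. The setting is the problem
\[
\min_{\theta \in \cC} \; f(\theta),
\]
where $f$ is smooth and convex, and $\cC \subseteq \R^d$ is convex. Suppose that
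mirror descent, with Bregman divergence $\Dphi$ and small enough step sizes
$\eta_t$, leads from $\theta_0$ to $\theta_T$. The main theorem of
\citet{paik2025basic} states that
\begin{equation}
\label{eq:basic}
f(\theta_T) - f(z) \leq
\frac{\Dphi(z,\theta_0) - \Dphi(z,\theta_T)}{\sum_{t=0}^{T-1} \eta_t},
\quad \text{for all $z \in \cC$ and $T \geq 1$}.
\end{equation}
Gradient descent is the case $\cC = \R^d$ and
$\Dphi(u,v) = \frac12\|u-v\|_2^2$. Their training envelopes and their risk
bounds for early stopping are all deduced from \eqref{eq:basic}.

Much of the work in the usual proofs lies in carrying the arbitrary point $z$
through a calculation, in which inner products involving $z$ are traded for
divergences. Our approach is to remove $z$ first. The difference
$\Dphi(z,\theta_t) - \Dphi(z,\theta_{t+1})$ is affine in $z$, and this lets us
identify the least favorable reference point before estimating anything.

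\subsection{Summary of contributions}

The four theorems below are Theorems 1, 2, 7, and 8 of \citet{paik2025basic}.
Our contribution concerns only their proofs.

\begin{itemize}
\item \emph{Gradient descent.} We prove \eqref{eq:basic} by writing down a
  function whose gradient is zero and evaluating it at two points (Section
  \ref{sec:gd}).

\item \emph{Mirror descent.} In general, the same function is a tangent plane at
  a constrained minimizer. This gives the main theorem, with any norm, any
  convex constraint, and variable step sizes in the full range (Section
  \ref{sec:md}).

\item \emph{Other algorithms.} Changing one line gives the result for NoLips.
  Replacing ``affine'' by ``convex'' gives it for proximal gradient descent,
  with no subdifferential calculus (Section \ref{sec:other}).
\end{itemize}

The appendix collects definitions and, for completeness, checks the standard
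fact that the mirror descent iterates are well defined. No proof in this paper
relies on a cited result.

\subsection{Related work}

The plan of proving a bound for one iteration and then telescoping is classical,
and we keep it. In Bregman geometry it appears in
\citet{chen1993convergence}, whose Lemmas 3.1 and 3.2 are known as the
three-point identity and the three-point inequality. For gradient methods, see
\citet{beck2009fast}, \citet{bauschke2017descent}, \citet{lu2018relatively},
and the survey of \citet{teboulle2018simplified}. The shortest earlier
treatments that we know are those of \citet{lu2018relatively} and
\citet{chewi2026lectures}. We take from them the device of obtaining
monotonicity of the objective by using the current iterate as the reference
point. Another route views a gradient step as a proximal point step for a
modified potential \citep{byrne2015alternating, zhou2019simple}.

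Two ideas in our proof come from work on gradient flows and general costs.
Comparing a minimizer with nearby points on a path toward the reference point is
how \citet[Chapter 4]{ambrosio2008gradient} derive discrete variational
inequalities in metric spaces. Convexity of a difference of two costs along such
a path is used by \citet{leger2023gradient} and \citet{aubin2025evolution}, in
connection with nonnegative cross-curvature. The affineness that we use is the
most elementary instance of that property. A closer comparison of proofs follows
Theorem \ref{thm:md}.

\section{Basic inequalities}
\label{sec:basic}

We begin with gradient descent, where the idea is easiest to see. The proof for
mirror descent does not depend on this case, and contains it. In both, we denote
the linearization of $f$ at the current iterate by
\[
\ell_t(u) = f(\theta_t) + \langle \nabla f(\theta_t), u - \theta_t \rangle.
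\]
Convexity of $f$ is used only through $\ell_t \leq f$. Smoothness is used only
through the usual quadratic bound: if $f$ is $L$-smooth with respect to
$\|\cdot\|$ on the segment from $\theta_t$ to $u$, then
\begin{equation}
\label{eq:smooth}
f(u) - \ell_t(u)
= \int_0^1 \big\langle \nabla f(\theta_t + s(u-\theta_t)) - \nabla f(\theta_t),
\, u - \theta_t \big\rangle \, \mathrm{d}s
\leq \frac{L}{2} \|u - \theta_t\|^2.
\end{equation}

\subsection{Gradient descent}
\label{sec:gd}

The gradient descent iterates, from any $\theta_0 \in \R^d$, are
\begin{equation}
\label{eq:gd}
\theta_{t+1} = \theta_t - \eta_t \nabla f(\theta_t).
\end{equation}

\begin{theorem}
\label{thm:gd}
Suppose that $f : \R^d \to \R$ is convex and $L$-smooth with respect to
$\|\cdot\|_2$, and that $0 < \eta_t \leq 1/L$ for all $t$. Then the iterates
\eqref{eq:gd} satisfy, for all $z \in \R^d$ and $T \geq 1$,
\begin{equation}
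\label{eq:basic-gd}
f(\theta_T) - f(z) \leq
\frac{\|z - \theta_0\|_2^2 - \|z - \theta_T\|_2^2}{2\sum_{t=0}^{T-1} \eta_t}.
\end{equation}
\end{theorem}

\begin{proof}
The function
\[
a_t(z) = \ell_t(z) +
\frac{\|z - \theta_t\|_2^2 - \|z - \theta_{t+1}\|_2^2}{2\eta_t}
\]
has gradient $\nabla f(\theta_t) + (\theta_{t+1} - \theta_t)/\eta_t = 0$, so it
is constant. By \eqref{eq:smooth} with $L \leq 1/\eta_t$, and by
$\ell_t \leq f$,
\[
f(\theta_{t+1}) \leq a_t(\theta_{t+1}) = a_t(z) \leq f(z) +
\frac{\|z - \theta_t\|_2^2 - \|z - \theta_{t+1}\|_2^2}{2\eta_t}.
\]
The choice $z = \theta_t$ gives $f(\theta_{t+1}) \leq f(\theta_t)$, so for
$t < T$ we may replace the left side by $f(\theta_T)$. Now multiply by $\eta_t$
and sum over $t < T$.
\end{proof}

\subsection{Mirror descent}
\label{sec:md}

Let $\cC \subseteq \Omega \subseteq \R^d$ be convex sets, let
$\phi : \Omega \to \R$ be of Legendre type, and write
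\[
\cU = \cC \cap \interior(\Omega), \qquad
\Dphi(u,v) = \phi(u) - \phi(v) - \langle \nabla\phi(v), u - v \rangle.
\]
The mirror descent iterates, from any $\theta_0 \in \cU$, are
\begin{equation}
\label{eq:md}
\theta_{t+1} = \argmin_{u \in \cC} \, m_t(u),
\quad \text{where} \quad
m_t(u) = \ell_t(u) + \frac{\Dphi(u,\theta_t)}{\eta_t}.
\end{equation}
Up to a positive factor and an additive constant, $m_t$ is the usual criterion
$\eta_t \langle \nabla f(\theta_t), u \rangle + \Dphi(u,\theta_t)$. The Legendre
property keeps the iterates in $\cU$, as is needed for \eqref{eq:md} and
\eqref{eq:basic} to make sense (Appendix \ref{app:defined}). Here is the main
theorem.

\begin{theorem}
\label{thm:md}
In the setting above, let $\|\cdot\|$ be a norm and $L, \alpha > 0$. Suppose
that $f : \Omega \to \R$ is convex on $\cC$ and $L$-smooth on $\cU$, and that
$\phi$ is $\alpha$-strongly convex, both with respect to $\|\cdot\|$. If
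$0 < \eta_t \leq \alpha/L$ for all $t$, then the iterates \eqref{eq:md} satisfy,
for all $z \in \cC$ and $T \geq 1$,
\[
f(\theta_T) - f(z) \leq
\frac{\Dphi(z,\theta_0) - \Dphi(z,\theta_T)}{\sum_{t=0}^{T-1} \eta_t}.
\]
When every step size equals $\eta$, the denominator is $\eta T$.
\end{theorem}

\begin{proof}
A tangent plane takes the place of the constant function.

\step{1}{Finding the least favorable reference point.}
Define
\[
a_t(z) = \ell_t(z) + \frac{\Dphi(z,\theta_t) - \Dphi(z,\theta_{t+1})}{\eta_t}.
\]
This is affine, because $\phi(z)$ cancels. It differs from $m_t(z)$ by
$\Dphi(z,\theta_{t+1})/\eta_t$, which vanishes at $\theta_{t+1}$ and is
$o(\|z - \theta_{t+1}\|)$ by the definition of $\nabla\phi(\theta_{t+1})$. Thus
$a_t$ is the tangent plane of $m_t$ at its minimizer, and for $z \in \cC$, as
$s \downarrow 0$,
\begin{equation}
\label{eq:tangent}
0 \leq m_t\big(\theta_{t+1} + s(z - \theta_{t+1})\big) - m_t(\theta_{t+1})
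= s\big(a_t(z) - a_t(\theta_{t+1})\big) + o(s).
\end{equation}
Hence $a_t(\theta_{t+1}) \leq a_t(z)$.

\step{2}{Checking that point, and summing.}
By \eqref{eq:smooth}, strong convexity, and $L \leq \alpha/\eta_t$,
\begin{equation}
\label{eq:check}
f(\theta_{t+1}) - \ell_t(\theta_{t+1})
\leq \frac{L}{2}\|\theta_{t+1} - \theta_t\|^2
\leq \frac{\Dphi(\theta_{t+1},\theta_t)}{\eta_t},
\end{equation}
which says that $f(\theta_{t+1}) \leq a_t(\theta_{t+1})$. Since $\ell_t \leq f$
on $\cC$, we have for every $z \in \cC$,
\begin{equation}
\label{eq:chain}
f(\theta_{t+1}) \leq a_t(\theta_{t+1}) \leq a_t(z) \leq f(z) +
\frac{\Dphi(z,\theta_t) - \Dphi(z,\theta_{t+1})}{\eta_t}.
\end{equation}
As $\Dphi \geq 0$, the choice $z = \theta_t$ gives
$f(\theta_{t+1}) \leq f(\theta_t)$, so for $t < T$ we may replace the left side
by $f(\theta_T)$. Multiply by $\eta_t$ and sum over $t < T$. The divergences
telescope, and the result follows.
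\end{proof}

The reference point may lie on the boundary of $\Omega$. \citet{paik2025basic}
also assume that $\Omega$ and $\cC$ are closed with nonempty interior. Closedness
ensures that the minimum in \eqref{eq:md} is attained, but it plays no part in
the proof, and $\cC$ need not have interior points. Projected gradient descent
and exponentiated gradient descent are both special cases.

\paragraph{Comparison with existing literature.}

The proof in \citet{paik2025basic} states the three-point identity, combines it
with the variational inequality for $\theta_{t+1}$, splits
$\langle \nabla f(\theta_t), \theta_t - z \rangle$ in two, and recombines the
pieces using smoothness and strong convexity. It then calls on a separately
proved lemma to show that the objective decreases. Of these ingredients, only
smoothness and strong convexity remain above, together with the single line
\eqref{eq:tangent} that uses the minimality of $\theta_{t+1}$.

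The shorter argument of \citet[Theorem 3.1]{lu2018relatively} already avoids the
last lemma. It rests instead on the three-point inequality, which in our notation
reads
\begin{equation}
\label{eq:three-point}
m_t(z) \geq m_t(\theta_{t+1}) + \frac{\Dphi(z,\theta_{t+1})}{\eta_t},
\quad z \in \cC.
\end{equation}
The treatment in \citet{chewi2026lectures} follows the same plan. To make this
route self-contained, one must add a proof of \eqref{eq:three-point}. The usual
one writes the optimality condition for $m_t$ (with a subgradient, if there is a
nonsmooth term) and converts it into a statement about divergences, by the
three-point identity or by strong convexity of $m_t$ relative to $\phi$. The
proximal point reduction of \citet{zhou2019simple} passes this work to the
convergence analysis of \citet{chen1993convergence}, and its conclusion is in
the divergence of $\phi/\eta - f$ rather than that of $\phi$.

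Our saving is that this conversion, and the lemma that houses it, are not needed.
We subtract the divergence from $m_t$ at the outset, and what is left is affine,
so no growth estimate has to be proved and the gradient of $m_t$ is never
computed. The conclusion of Step 1 is equivalent to \eqref{eq:three-point}, so we
claim no new inequality. The gain over the best earlier proofs, which were
already short, is confined to this step. It is largest for nonsmooth objectives,
to which we turn next.

\section{Other basic inequalities}
\label{sec:other}

\citet{paik2025basic} give separate proofs for two further algorithms. Both are
covered by the proof of Theorem \ref{thm:md}.

\subsection{Proximal gradient descent}

For an objective $f = f_0 + f_1$, the proximal gradient iterates are
\begin{equation}
\label{eq:prox}
\theta_{t+1} = \argmin_{u \in \R^d} \Big(
\frac12 \|u - \theta_t + \eta_t \nabla f_0(\theta_t)\|_2^2 + \eta_t f_1(u)
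\Big).
\end{equation}

\begin{theorem}
\label{thm:prox}
Suppose that $f_0, f_1 : \R^d \to \R$ are convex, that $f_0$ is $L$-smooth with
respect to $\|\cdot\|_2$, and that $0 < \eta_t \leq 1/L$ for all $t$. Then the
iterates \eqref{eq:prox} satisfy \eqref{eq:basic-gd} with $f = f_0 + f_1$, for
all $z \in \R^d$ and $T \geq 1$.
\end{theorem}

\begin{proof}
Take $\phi = \frac12\|\cdot\|_2^2$ and $\cC = \R^d$, and redefine
\[
\ell_t(u) = f_0(\theta_t) + \langle \nabla f_0(\theta_t), u - \theta_t \rangle
+ f_1(u).
\]
Then \eqref{eq:prox} is \eqref{eq:md}, we still have $\ell_t \leq f$, and
\eqref{eq:check} follows from \eqref{eq:smooth} for $f_0$. The function $a_t$ is
now convex rather than affine, so the equality in \eqref{eq:tangent} becomes
``$\leq$''. The rest of the proof of Theorem \ref{thm:md} is unchanged.
\end{proof}

Treating $\ell_t$ as a general convex model of the objective is a known device;
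see, e.g., \citet{stonyakin2019gradient}.

\subsection{NoLips algorithm}

The NoLips method of \citet{bauschke2017descent} uses the update \eqref{eq:md},
with one condition on the pair $(f,\phi)$ in place of smoothness and strong
convexity.

\begin{theorem}
\label{thm:nolips}
Let $\cC$, $\Omega$, $\cU$, and $\phi$ be as at the start of Section
\ref{sec:md}. Suppose that $f : \Omega \to \R$ is convex on $\cC$ and
differentiable on $\interior(\Omega)$, and that $L\phi - f$ is convex on $\cU$
for some $L > 0$. If $0 < \eta_t \leq 1/L$ for all $t$, then any sequence
generated by \eqref{eq:md} satisfies \eqref{eq:basic}.
\end{theorem}

\begin{proof}
On $\cU$, the function $L\phi - f$ lies above its linearization at $\theta_t$.
Evaluating at $\theta_{t+1}$ gives
\[
f(\theta_{t+1}) - \ell_t(\theta_{t+1}) \leq L \Dphi(\theta_{t+1},\theta_t)
\leq \frac{\Dphi(\theta_{t+1},\theta_t)}{\eta_t}.
\]
Use this in place of \eqref{eq:check} in the proof of Theorem \ref{thm:md}.
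\end{proof}

\section{Discussion}

All four basic inequalities come from the chain \eqref{eq:chain}. Its three links
use, in order, the step size bound, minimality over a convex set, and convexity
of $f$. None of these assumptions can be dropped, even when $d = T = L = 1$,
$\phi(u) = u^2/2$, and $z = 1$.

\begin{itemize}
\item \emph{Step size.} For $f(u) = u^2/2$ on $\R$ and $\theta_0 = 1$, inequality
  \eqref{eq:basic} reads $\eta_0^2/2 - \eta_0 \leq -\eta_0/2$, which fails for
  every $\eta_0 > 1$.

\item \emph{Convexity of $\cC$.} For $f(u) = -u/4$, $\cC = \{0,1\}$,
  $\theta_0 = 0$, and $\eta_0 = 1$, we get $\theta_1 = 0$, and \eqref{eq:basic}
  reads $1/4 \leq 0$.

\item \emph{Convexity of $f$.} For $f(u) = -u^2/2$ on $\R$ and $\theta_0 = 0$, we
  get $\theta_1 = 0$, and \eqref{eq:basic} reads $1/2 \leq 0$.
\end{itemize}

Every proof must therefore use all three. The chain \eqref{eq:chain} uses each of
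them once, with no algebra between the links.

\appendix

\section{Definitions and notation}

Let $\|\cdot\|$ be a norm, with dual norm $\|\cdot\|_*$. We call $f$ $L$-smooth
on a set if it is differentiable at each point of that set and
$\|\nabla f(u) - \nabla f(v)\|_* \leq L\|u-v\|$ for all $u,v$ in it. We call
$\phi : \Omega \to \R$ $\alpha$-strongly convex if
$\Dphi(u,v) \geq \frac{\alpha}{2}\|u-v\|^2$ for all $u \in \Omega$ and
$v \in \interior(\Omega)$. A convex function $\phi$ is of Legendre type if it is
differentiable and strictly convex on $\interior(\Omega) \neq \emptyset$, and
$\|\nabla\phi(u_k)\|_2 \to \infty$ whenever interior points $u_k$ converge to a
boundary point of $\Omega$.

When $\Omega$ is not full-dimensional, as with the probability simplex, we take
interiors, boundaries, balls, and gradients within its affine hull. The proofs
are unchanged.

\section{Details for Section \ref{sec:basic}}
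\label{app:defined}

The statement of Theorem \ref{thm:md}, here and in \citet{paik2025basic},
presupposes that the iterates exist and lie in $\cU$. This is well known
\citep{bauschke1997legendre, bauschke2017descent}. It follows by induction on
$t$ from the next lemma, applied with $m = m_t$.

\begin{lemma}
Let $\cC \subseteq \Omega$ be convex sets with
$\cU = \cC \cap \interior(\Omega) \neq \emptyset$, let $\phi : \Omega \to \R$ be
of Legendre type, and let $m$ be a positive multiple of $\phi$ plus an affine
function. Then $m$ has at most one minimizer over $\cC$, and any minimizer lies
in $\cU$. If $\cC$ is closed and $\phi$ is strongly convex, then a minimizer
exists.
\end{lemma}

\begin{proof}
Let $y$ be a minimizer. Fix $x \in \cU$ and a closed Euclidean ball of radius
$r > 0$ around $x$ inside $\interior(\Omega)$, and let $K$ be the maximum of $m$
on this ball. For $s \in (0,1)$, the point $w = y + s(x-y)$ lies in $\cU$, and
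convexity gives $\langle \nabla m(w), w - y \rangle \geq m(w) - m(y) \geq 0$. As
$x - w$ is a positive multiple of $w - y$, we also have
$\langle \nabla m(w), x - w \rangle \geq 0$. So for each Euclidean unit vector
$v$,
\[
K \geq m(x + rv) \geq m(w) + \langle \nabla m(w), x + rv - w \rangle
\geq m(y) + r \langle \nabla m(w), v \rangle.
\]
Thus $\nabla m(w)$, and with it $\nabla\phi(w)$, stays bounded as
$s \downarrow 0$. By the Legendre property, $y$ is not a boundary point of
$\Omega$, so $y \in \cU$. Uniqueness follows from strict convexity on $\cU$.

For existence, let $\bar m \leq m$ be the lower semicontinuous hull of $m$ on
$\Omega$. It is convex and agrees with $m$ on $\interior(\Omega)$. Strong
convexity bounds it below by a continuous coercive function, so it attains its
minimum over the closed set $\cC$. The previous paragraph applies to $\bar m$ and
places this minimizer in $\cU$, where $\bar m = m$. It therefore minimizes $m$ as
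well.
\end{proof}

\end{document}
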